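\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}
\usepackage{graphicx}
\newcommand{\E}{\mathbb{E}}
\newcommand{\val}{\operatorname{val}}
\newcommand{\opt}{\operatorname{opt}}
\newcommand{\Poi}{\operatorname{Poi}}
\newcommand{\Bin}{\operatorname{Bin}}

\begin{document}
\title{Tight Approximation Thresholds for Multi-votes Election Control by Selecting Rules}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Approximation Thresholds for Control by Selecting Rules}
\institute{}
\maketitle

\begin{abstract}
In the control problem of Wang, Zhou and Xu, a chair selects one rule for each of $t$ layers. In their sum-model, a voter accepts the chair's candidate if her satisfactions in the layers add up to at least $d$. They showed that it is NP-hard to decide whether all $n$ voters can be made to accept. We determine how far this hardness can be strengthened. Suppose that some selection is accepted by everybody and that the number of rules is unrestricted. Which fraction of the voters can the chair guarantee in polynomial time?
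1)~For satisfactions in $\{0,1\}$ and every fixed $d$, the answer is exactly $\Pr[\mathrm{Poisson}(d)\ge d]$, unless $\mathrm{P}=\mathrm{NP}$.
2)~For satisfactions in $\{0,\dots,W\}$ and the worst $d$, it is $(1+o(1))\ln W/W$ as $W$ grows, unless $\mathrm{P}=\mathrm{NP}$.
3)~For satisfactions in $\{0,1\}$ and the worst $d$, it is $\frac12+\bigl(\frac{2}{3\sqrt\pi}+o(1)\bigr)/\sqrt t$ as $t$ grows, unless $\mathrm{NP}=\mathrm{ZPP}$.
Under the last assumption, a margin of order $1/\sqrt t$ is optimal even for two rules. The second result rests on a sharp inequality: if random variables in $\{0,\dots,W\}$ always sum to at least $d$, then independent copies of them do so with probability at least $(1-o(1))\ln W/W$.
\end{abstract}

\section{Introduction}

Election control asks what a chair can achieve by changing the structure of an election, and at what computational cost~\cite{BTT}. Wang, Zhou and Xu~\cite{WZX} introduced a form of control for elections in which every voter casts one vote in each of several layers. The chair chooses the rule that evaluates each layer. The chosen rules determine how satisfied each vote is with a special candidate $p$, and a voter accepts $p$ if the sum, the maximum or the minimum of her satisfactions reaches a threshold $d$. They proved that \emph{Multi-votes Election Control by Selecting Rules} (MECSR) is NP-hard in all three models. In the sum-model this holds even if there are two rules, all satisfactions are $0$ or $1$, and all voters have to accept.

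This does not say how much protection the hardness gives. A chair who cannot find a selection that pleases everybody may be content with 99\% of the voters, or with a majority. We therefore ask for the strongest possible form of the hardness result. We call an instance \emph{unanimous} if some selection of rules is accepted by every voter, and we look for the largest fraction of voters that can be won in polynomial time on all unanimous instances. Some promise of this kind is needed, because without one the problem is as hard to approximate as \textsc{Independent Set} (Section~2.1).

The sum-model with $0/1$ satisfactions is also studied as temporal voting. Elkind, Neoh and Teh~\cite{ENT} approximate the egalitarian welfare there by rounding a linear program. They keep all voters and relax the threshold, whereas we keep the threshold and give up voters. With two rules, the model contains \textsc{Close to Most Strings}, which has no approximation scheme unless $\mathrm{NP}=\mathrm{ZPP}$~\cite{BLLPW}. Dargaj, Filos-Ratsikas and Goldberg~\cite{DFG} recently classified the decision complexity of related string problems. For majority constraints of fixed arity, Cheraghchi et al.~\cite{CHIS} nearly determined the approximation curve, assuming the Unique Games Conjecture. Our lower bounds do not use that conjecture, and they apply to exactly satisfiable instances.

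The closest tight results concern coverage. Feige~\cite{Feige} proved that $1-1/e$ is optimal for maximum coverage. This was extended to multi-coverage~\cite{BFGG}, to proportional approval voting~\cite{DMMS}, and by Barman, Fawzi and Ferm\'e~\cite{BFF} to utilities that are sublinear concave functions of the number of times a voter is covered. Acceptance at a threshold $d\ge2$ is not concave, so these theorems do not apply to it.

We first show that the optimal fraction equals a purely probabilistic quantity $\gamma(W,d)$, where $W$ is the largest satisfaction of a vote (Theorems~\ref{thm:alg} and~\ref{thm:hard}). It is a correlation gap in the spirit of Agrawal et al.~\cite{ADSY}. This step adapts known tools, namely randomized rounding~\cite{RT} and Feige's reduction in the form used in~\cite{BFF}. Our main work is to evaluate this quantity and to obtain lower bounds that are accurate in the second-order term. Table~\ref{tab} lists the results, and three of them stand out.
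\begin{enumerate}
\item With $0/1$ satisfactions the chair can always win a strict majority, but no fixed fraction above $\frac12$ can be guaranteed for all $d$. The optimal margin is $(c_*+o(1))/\sqrt t$, where $c_*=2/(3\sqrt\pi)\approx0.376$. It is attained at $d=t/3$.
\item Graded satisfactions protect the election much better. Winning a majority is NP-hard already for $W=3$. For large $W$ and the worst $d$, the optimal fraction is $(1+o(1))\ln W/W$.
\item With two rules it is hard to win more than $n/2+O(n^{2/3})$ of the $n$ voters. This holds for \textsc{Close to Most Strings} even if some string is close to all input strings.
\end{enumerate}
The bound in terms of $n$ is not shown to be tight, since our algorithm wins only $n/2+\Omega(\sqrt n)$ voters. Section~2 gives the definitions and the quoted results, Section~3 contains the proofs, and Section~4 lists open questions.

\begin{table}[t]
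\centering
\caption{Fraction of the voters that can be won on unanimous instances of the sum-model. The algorithms work for any number of rules. In the first four rows, the hard instances have a constant number of rules that depends on $\varepsilon$ and on the fixed values of $W$ and $d$, if any.}\label{tab}
\resizebox{\textwidth}{!}{
\begin{tabular}{|l|c|c|c|c|}
\hline
Setting & Polynomial time & Hard to exceed & Assumption & Theorems\\
\hline
fixed $W$ and $d$ & $\gamma(W,d)$ & $\gamma(W,d)+\varepsilon$ & $\mathrm P\ne\mathrm{NP}$ & \ref{thm:alg}, \ref{thm:hard}\\
fixed $W$, worst $d$ & $(1-o(1))\ln W/W$ & $(1+\ln W)/W+\varepsilon$ & $\mathrm P\ne\mathrm{NP}$ & \ref{thm:graded}\\
$W=1$, fixed $d$ & $\Pr[\Poi(d)\ge d]$ & $\Pr[\Poi(d)\ge d]+\varepsilon$ & $\mathrm P\ne\mathrm{NP}$ & \ref{thm:poisson}\\
$W=1$, $t$ layers & $\frac12+(c_*-o(1))/\sqrt t$ & $\frac12+(c_*+\varepsilon)/\sqrt t$ & $\mathrm{NP}\ne\mathrm{ZPP}$ & \ref{thm:margin}, \ref{thm:marginhard}\\
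$W=1$, two rules, $t$ layers & $\frac12+\Omega(t^{-1/2})$ & $\frac12+O(t^{-1/2})$ & $\mathrm{NP}\ne\mathrm{ZPP}$ & \ref{thm:margin}, \ref{thm:two}\\
$W=1$, two rules, $n$ voters & $\frac12+\Omega(n^{-1/2})$ & $\frac12+O(n^{-1/3})$ & $\mathrm{NP}\ne\mathrm{ZPP}$ & \ref{thm:margin}, \ref{thm:two}\\
\hline
\end{tabular}}
\end{table}

\section{Preliminaries}

We write $[k]=\{1,\dots,k\}$, $x_+=\max\{x,0\}$ and $x_-=\max\{-x,0\}$. There are $n$ voters, $t$ layers and a set $R$ of $\ell$ rules. The vote of voter $i$ in layer $j$ has satisfaction $s_{ij}(r)\in\{0,\dots,W\}$ under rule $r$. This number is written ${\tt Sat}(v_i^j,r)$ in~\cite{WZX} and, as there, it is part of the input. Instances with $W=1$ are \emph{dichotomous}.

Every such table comes from ordinary rankings. Take $\ell$ disjoint shortlists of $W$ rivals each, and let rule $r$ count the members of the $r$-th shortlist that are ranked below $p$. A ranking can give these $\ell$ counts any values in $\{0,\dots,W\}$.

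\subsection{Problem Definition}

An \emph{assignment} is a map $f:[t]\to R$. In the sum-model, voter $i$ \emph{accepts} $f$ if $\sum_j s_{ij}(f(j))\ge d$. The max-model and the min-model replace the sum by the maximum and the minimum. We use the sum-model everywhere except in Section~3.4. We write $\opt$ for the largest fraction of voters that accept one assignment, so unanimous means $\opt=1$.

\begin{quote}
{\bf MECSR with Gap $s$}\\
{\bf Input}: A satisfaction table and a positive integer $d$, such that $\opt=1$ or $\opt\le s$.\\
{\bf Question}: Is $\opt=1$?
\end{quote}
If this problem is hard, then so is winning more than a fraction $s$ of the voters on unanimous instances.

To see why we restrict attention to unanimous instances, take a graph and create a voter for each vertex and a layer for each edge. In the layer of the edge $uv$, one rule gives $0$ to $u$, the other gives $0$ to $v$, and all other satisfactions are $1$. Let $d=t$. A set of voters can accept together if and only if it is independent. Hence approximating $\opt$ within $n^{1-\varepsilon}$ is NP-hard~\cite{Zuckerman}.

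\begin{definition}
A \emph{$(W,d)$-template} is a random vector $X=(X_1,\dots,X_k)$ with values in $\{0,\dots,W\}^k$, for some $k$, such that $\sum_jX_j\ge d$ always holds. Let $Y_1,\dots,Y_k$ be independent, with $Y_j$ distributed as $X_j$. We put
\[
\val(X)=\Pr\Big[\sum_jY_j\ge d\Big]\qquad\text{and}\qquad\gamma(W,d)=\inf_X\val(X).
\]
\end{definition}

\subsection{Approximation Complexity and Quoted Results}

A gap problem is \emph{NP-hard under randomized reductions} if a polynomial-time reduction from SAT always maps satisfiable formulas to yes-instances, and maps each unsatisfiable formula to a no-instance with probability at least $2/3$. A polynomial-time algorithm for such a problem gives $\mathrm{NP}\subseteq\mathrm{coRP}$, and hence $\mathrm{NP}=\mathrm{ZPP}$. Besides textbook inequalities, we use the following results.

\begin{description}
\item[(F1)] There is $\beta>0$ such that, for formulas with three distinct variables in each clause, it is NP-hard to distinguish satisfiable ones from those in which every truth assignment falsifies at least a fraction $\beta$ of the clauses~\cite{ALMSS}.
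\item[(F2)] For every $\delta>0$ there are $\ell$ and $M$ such that the following is NP-hard~\cite{ALMSS,Raz}. We are given a bipartite graph $(A,B,E)$ in which all vertices of $B$ have the same degree, and maps $\pi_{uw}:[\ell]\to[M]$ for $uw\in E$. A labelling satisfies $uw$ if $\pi_{uw}$ maps the label of $u\in A$ to the label of $w\in B$. We must decide whether some labelling satisfies all edges, or none satisfies more than a fraction $\delta$ of them.
\item[(F3)] If $S$ is a sum of $N$ independent Bernoulli variables and $\E S=d$ is an integer, then $\Pr[S\ge d]\ge\Pr[\Bin(N,d/N)\ge d]$~\cite[Theorem~4]{Hoeffding}.
\item[(F4)] For integers $d\ge1$, we have $\Pr[\Poi(d)\ge d]=\frac12+\vartheta_d\,d^de^{-d}/d!$ with $\frac13\le\vartheta_d\le\frac12$. This is Ramanujan's estimate; see~\cite{FGKP}.
\item[(F5)] A sum of $N\ge1$ nonzero numbers with independent uniform signs vanishes with probability at most $1/\sqrt N$~\cite{Erdos}.
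\end{description}

\section{Approximation Thresholds}

\subsection{The Threshold with Sum-model}

We show that $\gamma(W,d)$ can be achieved and cannot be beaten.

\begin{theorem}\label{thm:alg}
Given a unanimous instance, an assignment accepted by at least $\gamma(W,d)\,n$ voters can be found deterministically in time polynomial in $n,t,\ell$ and $W$.
\end{theorem}
\begin{proof}
We set up a linear program with variables $x_{jr}\ge0$ such that $\sum_rx_{jr}=1$ for each layer $j$. For each voter $i$, consider the acyclic graph with nodes $(j,u)$ for $0\le j\le t$ and $0\le u\le jW$. For each rule $r$ it has an arc labelled $r$ from $(j-1,u)$ to $(j,u+s_{ij}(r))$. The paths from $(0,0)$ to the nodes $(t,u)$ with $u\ge d$ are exactly the assignments that $i$ accepts. We require a unit flow from $(0,0)$ to these nodes in which the arcs labelled $r$ that enter level $j$ carry $x_{jr}$ in total. Each voter has her own flow, and the variables $x_{jr}$ are shared. An assignment accepted by everybody gives a solution, so we can compute one.

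Choose $f(j)=r$ with probability $x_{jr}$, independently for the layers. Decomposing the flow of voter $i$ into paths gives a random assignment $F$ that she always accepts, with $\Pr[F(j)=r]=x_{jr}$. Thus $X_j=s_{ij}(F(j))$ defines a $(W,d)$-template, and the numbers $s_{ij}(f(j))$ are independent copies of its coordinates. So $i$ accepts $f$ with probability $\val(X)\ge\gamma(W,d)$.

If the rules of some layers are fixed, the acceptance probability of each voter can be computed exactly by convolution. We can therefore fix the layers one at a time without decreasing the expected number of accepting voters. \qed
\end{proof}

For the lower bounds we need a standard variant of (F2); compare~\cite{Feige} and~\cite[Proposition~3.2]{BFF}. A \emph{$k$-system} consists of a set $U$, a list $H$ of $k$-tuples $e=(u_1,\dots,u_k)$ with distinct entries from $U$, and maps $\pi_{e,a}:[\ell]\to[M]$ for $e\in H$ and $a\in[k]$. A labelling $\lambda:U\to[\ell]$ gives $e$ the \emph{colours} $\pi_{e,a}(\lambda(u_a))$. The tuple is \emph{monochromatic} if its colours are all equal, and \emph{rainbow} if they are all different.

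\begin{lemma}\label{lem:lc}
For all $k\ge2$ and $\delta>0$ there are $\ell$ and $M$ such that it is NP-hard to distinguish the following two kinds of $k$-systems. In the yes-case, some labelling makes all tuples monochromatic. In the no-case, every labelling makes at least a fraction $1-\delta$ of the tuples rainbow.
\end{lemma}
\begin{proof}
Apply (F2) with $\delta/k^2$ and let $U=A\times[k]$. For each $w\in B$ and each sequence $u_1,\dots,u_k$ of neighbours of $w$, with repetitions allowed, create the tuple $((u_1,1),\dots,(u_k,k))$ with the maps $\pi_{u_aw}$. A labelling that satisfies all edges makes all tuples monochromatic.

Suppose that $\lambda$ leaves more than a fraction $\delta$ of the tuples non-rainbow. Then two positions $a\ne b$ have the same colour in more than a fraction $\delta/k^2$ of them. Label each $u\in A$ by $\lambda(u,a)$, and each $w\in B$ by $\pi_{u'w}(\lambda(u',b))$ for a random neighbour $u'$. In expectation this satisfies more than a fraction $\delta/k^2$ of the edges. \qed
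\end{proof}

\begin{theorem}\label{thm:hard}
For all fixed $W,d\ge1$ and $\varepsilon>0$ there is $\ell$ such that MECSR with gap $\gamma(W,d)+\varepsilon$ is NP-hard on instances with $\ell$ rules, satisfactions in $\{0,\dots,W\}$ and threshold $d$.
\end{theorem}
\begin{proof}
Choose a template $X$ of length $k\ge2$ with $\val(X)\le\gamma(W,d)+\varepsilon/2$. Since $\val$ is continuous in the probabilities, we may take them to be rational. Then $X$ is uniform on a list $x^1,\dots,x^q$ of vectors. We reduce from Lemma~\ref{lem:lc} with $\delta=\varepsilon/2$.

The layers are the elements of $U$ and the rules are the labels, so assignments are labellings. There is a voter for each tuple $e=(u_1,\dots,u_k)$ and each map $g:[M]\to[q]$. Her satisfaction in layer $u_a$ under rule $r$ is the $a$-th coordinate of $x^{g(\pi_{e,a}(r))}$. In all other layers it is $0$. The number of voters is $|H|q^M$, which is polynomial.

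\emph{Yes-case.} If all colours of $e$ equal $c$, then the voter $(e,g)$ collects the sum of the coordinates of $x^{g(c)}$, which is at least $d$. So the instance is unanimous.

\emph{No-case.} If the colours $c_1,\dots,c_k$ of $e$ are different and $g$ is uniform, then $g(c_1),\dots,g(c_k)$ are independent and uniform. Hence exactly a fraction $\val(X)$ of the voters of $e$ accept. It follows that $\opt\le\val(X)+\delta\le\gamma(W,d)+\varepsilon$. \qed
\end{proof}

\subsection{Sum-model with Graded Satisfaction}

A small scale already suffices to deny the chair a majority.

\begin{proposition}\label{prop:three}
$\gamma(3,6)\le1-\frac{49}{8}e^{-5/2}<0.498$.
\end{proposition}
\begin{proof}
With probability $\frac12$, give the value $3$ to two random coordinates out of $k$. Otherwise give the value $2$ to three random coordinates. All other coordinates are $0$. As $k$ grows, the independent sum converges in distribution to $3P+2P'$, where $P\sim\Poi(1)$ and $P'\sim\Poi(3/2)$ are independent. This is below $6$ if $P=0$ and $P'\le2$, or if $P=1$ and $P'\le1$. These events have total probability $(\frac{29}8+\frac52)e^{-5/2}$. \qed
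\end{proof}

For large $W$, it is not enough to know that the independent sum has mean at least $d$. The sum of the constant $W-1$ and a variable that equals $W$ with probability $1/W$, and $0$ otherwise, has mean $W$ but reaches $W$ only with probability $1/W$. We show that the existence of the joint distribution gains exactly a factor $\ln W$. The first step is an anti-concentration bound, proved by the stopping argument of Hoffmann-J{\o}rgensen~\cite{HJ}.

\begin{lemma}\label{lem:over}
Let $\tau\ge1$. Let $Z_1,\dots,Z_k$ be independent, finitely supported integer variables with $Z_j\le\tau$ and $\Pr[Z_j\ge0]\ge\frac12$. Put $S=\sum_jZ_j$ and $\mu=\E(S-\E S)_+$.
\begin{enumerate}
\item[(a)] $\Pr[S>\E S+\mu/2]\ge\mu/(48(\tau+4\mu))$.
\item[(b)] If $d$ is an integer and $\E S\ge d-\frac12$, then $\Pr[S\ge d]\ge1/(400\tau)$.
\end{enumerate}
\end{lemma}
\begin{proof}
By Jensen's inequality, every $J\subseteq[k]$ satisfies
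\begin{equation}\label{eq:jensen}
\E\Big(\sum_{j\in J}(Z_j-\E Z_j)\Big)_-=\E\Big(\sum_{j\in J}(Z_j-\E Z_j)\Big)_+\le\mu .
\end{equation}
(a) Assume $\mu>0$. Taking $J=\{j\}$ and using $\Pr[Z_j\ge0]\ge\frac12$ gives $\E Z_j\ge-2\mu$. So the martingale $T_j=\sum_{i\le j}(Z_i-\E Z_i)$ has increments at most $\tau+2\mu$. By~\eqref{eq:jensen} and Doob's inequality, from any index onwards it rises by $u>0$ or more with probability at most $\mu/u$.

Let $h=\tau+4\mu$. When $T$ first reaches a level $u>0$, it is below $u+\tau+2\mu$. It then goes on to reach $u+h$ with conditional probability at most $\frac12$. Hence $\Pr[\max_jT_j\ge ah]\le2^{1-a}\mu/h$ for all integers $a\ge1$. For $D=(S-\E S)_+$ we obtain
\[
\E D^2=\int_0^\infty2u\Pr[D>u]\,du\le2h\mu+h\mu\sum_{a\ge1}(2a+1)2^{1-a}=12h\mu .
\]
The Paley--Zygmund inequality gives $\Pr[D>\mu/2]\ge\mu^2/(4\E D^2)\ge\mu/(48h)$.

(b) If $\mu\ge\frac14$, then (a) gives $\Pr[S>\E S]\ge1/(48(4\tau+4))\ge1/(400\tau)$, and $S>\E S$ implies $S\ge d$. If $\mu<\frac14$, then $\Pr[S\le d-1]\le\Pr[\E S-S\ge\frac12]\le2\mu<\frac12$. \qed
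\end{proof}

\begin{theorem}\label{thm:graded}
As $W\to\infty$,
\[
(1-o(1))\frac{\ln W}{W}\le\inf_{d\ge1}\gamma(W,d)\le\gamma(W,W)\le\frac{1+\ln W}{W}.
\]
\end{theorem}
\begin{proof}
For the upper bound, let $X$ have length $W+1$. It equals $(W,0,\dots,0)$ with probability $\rho=\ln W/W$, and $(0,1,\dots,1)$ otherwise. Then $\val(X)=\rho+(1-\rho)^{W+1}\le(1+\ln W)/W$.

For the lower bound, fix $0<\eta<\frac14$ and let $W$ be large in terms of $\eta$. Put
\[
L=\ln W\qquad\text{and}\qquad\varepsilon=(1-2\eta)L/W .
\]
We show that every template $X$ has $\val(X)\ge(1-\varepsilon-4/L)\varepsilon$. Since $\eta$ is arbitrary, this proves the theorem.

Subtract from $X_j$ and $Y_j$ the least integer $b_j$ with $\Pr[X_j\le b_j]>\eta$, and subtract $\sum_jb_j$ from $d$. We still have $X_j\le W$ and $\sum_jX_j\ge d$, and now
\begin{equation}\label{eq:quant}
\Pr[X_j<0]\le\eta<\Pr[X_j\le0].
\end{equation}
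Let $\tau$ be the least positive integer with $\sum_j\Pr[X_j>\tau]\le\varepsilon$. Put $Z_j=\min\{Y_j,\tau\}$, and define $S$ and $\mu$ as in Lemma~\ref{lem:over}, whose hypotheses hold. Then $\val(X)\ge\Pr[S\ge d]$, and
\begin{equation}\label{eq:mean}
\E S\ge\sum_j\E X_j-\varepsilon W\ge d-\varepsilon W\ge d-L .
\end{equation}
There are three cases. In the first, $S$ fluctuates enough to close this deficit. In the second, one large upward jump closes it. In the third, it is closed by the absence of downward jumps.

\smallskip
\emph{Case 1: $\mu\ge\max\{2L,\tau/L\}$.} By~\eqref{eq:mean} and Lemma~\ref{lem:over}(a),
\[
\Pr[S\ge d]\ge\frac1{48(L+4)}\ge\varepsilon .
\]

\emph{Case 2: Case 1 fails and $\tau\ge L^2$.} Then $\mu<2\tau/L$. Put $r_j=\Pr[Z_j=\tau]$. As $\tau\ge2$, its minimality gives $\sum_jr_j>\varepsilon$. By~\eqref{eq:quant} and~\eqref{eq:jensen} with $J=\{j\}$, we have $\E Z_j\le\mu/\eta$. Hence $\tau-\E Z_j-L\ge\tau/2$ for large $W$.

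Suppose that $Z_j=\tau$. By~\eqref{eq:mean}, $S<d$ is possible only if $\sum_{i\ne j}(Z_i-\E Z_i)<-\tau/2$. By~\eqref{eq:jensen} and Markov's inequality, this has probability at most $2\mu/\tau<4/L$.

Let $q$ be the least index with $\sum_{j\le q}r_j>\varepsilon$. For $j\le q$, consider the event that $j$ is the first index with $Z_j=\tau$ and that $S\ge d$. It has probability at least $r_j(1-\varepsilon-4/L)$. These events are disjoint, so $\Pr[S\ge d]\ge(1-\varepsilon-4/L)\varepsilon$.

\smallskip
\emph{Case 3: Case 1 fails and $\tau<L^2$.} Then $\mu<2L$. Put $G=\sum_j\E(Z_j)_+$. We first show that $G$ is small. Let $(Z_j')$ be an independent copy of $(Z_j)$, with sum $S'$, and let $N$ count the indices with $Z_j\ne Z_j'$. By~\eqref{eq:quant},
\[
\E N\ge\eta\sum_j\Pr[Z_j>0]\ge\eta G/\tau .
\]
The differences $Z_j-Z_j'$ are independent symmetric integer variables. Conditioning on their absolute values and applying Khintchine's inequality gives
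\[
\E\sqrt{N/3}\le\E|S-S'|\le4\mu .
\]
The variance of $N$ is at most $\E N$. So if $\E N\ge8$, then $N\ge\E N/2$ with probability at least $\frac12$, by Chebyshev's inequality. It follows that $\E N=O(1+\mu^2)$, and hence $G=O(L^4/\eta)$.

We now use the joint distribution of $X$. The nonnegative variable $\sum_j\min\{(X_j)_+,\tau\}$ has mean $G$. It is at least $d$ whenever no $X_j$ exceeds $\tau$, which happens with probability at least $1-\varepsilon$. Thus $d\le G/(1-\varepsilon)$. Since $\varepsilon G=O(L^5/(\eta W))$, we get $G\ge d-\frac12$ for large $W$.

Let $q\in\{0,\dots,k\}$ be least with
\begin{equation}\label{eq:repair}
\E S+\sum_{j\le q}\E(Z_j)_-\ge d-\tfrac12 .
\end{equation}
Such a $q$ exists, because for $q=k$ the left side equals $G$. Put $p_j=\Pr[Z_j<0]$, so that $p_j\le\eta$ and $p_j\le\E(Z_j)_-$. The minimality of $q$ and~\eqref{eq:mean} give $\sum_{j\le q}p_j\le\varepsilon W+\eta$. Let $\mathcal A$ be the event that $Z_j\ge0$ for all $j\le q$. From $1-p_j\ge e^{-p_j/(1-\eta)}$ and $1-2\eta\le(1-\eta)^2$ we obtain
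\[
\Pr[\mathcal A]\ge\exp\Big(-\frac{(1-2\eta)L+\eta}{1-\eta}\Big)\ge e^{-1}W^{-(1-\eta)} .
\]
Given $\mathcal A$, the $Z_j$ are still independent and satisfy the hypotheses of Lemma~\ref{lem:over}. For $j\le q$, the conditional mean of $Z_j$ is at least $\E(Z_j)_+=\E Z_j+\E(Z_j)_-$. By~\eqref{eq:repair}, the conditional mean of $S$ is therefore at least $d-\frac12$. Lemma~\ref{lem:over}(b) gives
\[
\Pr[S\ge d]\ge\frac{W^{-(1-\eta)}}{400eL^2}\ge\varepsilon
\]
for large $W$. \qed
\end{proof}

\subsection{Sum-model with Dichotomous Satisfaction}

For $W=1$ the threshold has a closed form.

\begin{theorem}\label{thm:poisson}
For every $d\ge1$, we have $\gamma(1,d)=\Pr[\Poi(d)\ge d]$. This number exceeds $\frac12$ and tends to $\frac12$ as $d$ grows.
\end{theorem}
\begin{proof}
Let $X$ be a $(1,d)$-template of length $k$. The $Y_j$ are Bernoulli variables whose means sum to at least $d$. Lower the means until they sum to $d$, and add variables of mean $0$. Then (F3) gives $\val(X)\ge\Pr[\Bin(N,d/N)\ge d]$ for every $N\ge k$. The right side tends to $\Pr[\Poi(d)\ge d]$.

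Conversely, the indicator vector of a uniform $d$-subset of $[N]$ is a template of value exactly $\Pr[\Bin(N,d/N)\ge d]$. The last claim follows from (F4). \qed
\end{proof}

For $d=1,2,3$ the thresholds are about $0.632$, $0.594$ and $0.577$. We next determine the margin over $\frac12$ when $d$ may depend on $t$. We need a classical lattice Edgeworth expansion; for the binomial case compare~\cite{JS}. We include a proof because the error term has to be uniform.

\begin{lemma}\label{lem:edge}
Let $S$ be a sum of independent Bernoulli variables with means $p_j$, and suppose that $d=\E S$ is an integer. Put $\sigma^2=\sum_jp_j(1-p_j)$ and $\kappa=\sum_jp_j(1-p_j)(1-2p_j)$. If $\sigma>0$, then, with an absolute implied constant,
\[
\Pr[S\ge d]=\frac12+\frac{1-\kappa/(3\sigma^2)}{2\sqrt{2\pi}\,\sigma}+O(\sigma^{-2}).
\]
\end{lemma}
\begin{proof}
Since $|\kappa|\le\sigma^2$, we may assume $\sigma\ge1$. For integers $a$, we have $\int_0^\pi\cos(a\theta)\,d\theta=\pi\mathbf 1[a=0]$ and $\int_0^\pi\sin(a\theta)\cot(\theta/2)\,d\theta=\pi\operatorname{sgn}a$. With $\varphi(\theta)=\E e^{i\theta(S-d)}$ this gives
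\[
\Pr[S\ge d]=\frac12+\frac1{2\pi}\int_0^\pi\Big(\operatorname{Re}\varphi(\theta)+\cot\frac\theta2\,\operatorname{Im}\varphi(\theta)\Big)d\theta .
\]
We have $|\varphi(\theta)|\le\exp(-2\sigma^2\sin^2(\theta/2))$. So for any absolute constant $\theta_0>0$, the range $\theta\ge\theta_0$ contributes $O(\sigma^{-2})$.

The second derivative of $\log(1-p+pe^{i\theta})$ is $-p(1-p)e^{i\theta}/(1-p+pe^{i\theta})^2$. Its fourth derivative is therefore $O(p(1-p))$ for $|\theta|\le1$. Hence $\log\varphi(\theta)=-\sigma^2\theta^2/2-i\kappa\theta^3/6+O(\sigma^2\theta^4)$. If $\theta_0$ is small enough and $0\le\theta\le\theta_0$, then
\[
\varphi(\theta)=e^{-\sigma^2\theta^2/2}\Big(1-\frac{i\kappa\theta^3}6\Big)+O\big((\sigma^2\theta^4+\sigma^4\theta^6)e^{-\sigma^2\theta^2/4}\big).
\]
Substitute this and $\cot(\theta/2)=2/\theta+O(\theta)$. All error terms integrate to $O(\sigma^{-2})$, and the main term is
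\[
\frac1{2\pi}\int_0^\infty\Big(1-\frac{\kappa\theta^2}3\Big)e^{-\sigma^2\theta^2/2}\,d\theta=\frac{1-\kappa/(3\sigma^2)}{2\sqrt{2\pi}\,\sigma}.
\]
This proves the lemma. \qed
\end{proof}

Recall that $c_*=2/(3\sqrt\pi)$.

\begin{theorem}\label{thm:margin}
Given a unanimous dichotomous instance, let $m=\min\{n,t\}$. An assignment accepted by at least a fraction $\frac12+c_*/\sqrt m-O(m^{-2/3})$ of the voters can be found deterministically in polynomial time. In particular, $n/2+(c_*-o(1))\sqrt n$ voters can be won.
\end{theorem}
\begin{proof}
Compute a vertex of the nonempty polytope defined by $x_{jr}\ge0$, by $\sum_rx_{jr}=1$ for all $j$, and by $\sum_{j,r}s_{ij}(r)x_{jr}\ge d$ for all $i$. A vertex has at most $t+n$ nonzero coordinates, and every layer has at least one. So at most $m$ layers are fractional. Round and derandomize as in Theorem~\ref{thm:alg}.

Fix a voter, and subtract from $d$ what she collects in the integral layers. She accepts if $S\ge d'$, where $d'$ is an integer and $S$ is a sum of at most $m$ independent Bernoulli variables with $\E S\ge d'$. We may assume that $d'\ge1$, that $\E S=d'$ and that there are exactly $m$ variables. Add $N=\lceil m^{2/3}\rceil$ variables equal to $1$ and $N$ variables equal to $0$. With $m'=m+2N$ and $\rho=(d'+N)/m'$, (F3) gives
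\[
\Pr[S\ge d']\ge\Pr[\Bin(m',\rho)\ge\rho m'].
\]
The variance of this binomial is at least $N/2$. By Lemma~\ref{lem:edge}, the right side equals
\[
\frac12+\frac{1+\rho}{3\sqrt{2\pi m'\rho(1-\rho)}}+O(m^{-2/3}).
\]
Since $(1+\rho)^2-8\rho(1-\rho)=(1-3\rho)^2\ge0$, the middle term is at least $c_*/\sqrt{m'}=c_*/\sqrt m-O(m^{-5/6})$. \qed
\end{proof}

The last inequality is tight at $\rho=\frac13$, which tells us where to look for hard instances. The reduction of Theorem~\ref{thm:hard} cannot be used, because its additive error $\delta$ is much larger than $1/\sqrt t$. We remove this error by letting every voter test all tuples at once.

Let $H$ be a list of $k$-tuples over $U$, each with distinct entries. A \emph{slot} is a pair $(e,a)$ with $e\in H$ and $a\in[k]$. It \emph{belongs to} the $a$-th entry of $e$. For each $u\in U$ we create as many layers as there are slots belonging to $u$, and call them the \emph{copies} of $u$. Thus $t=k|H|$. A \emph{seating} is a bijection from slots to layers that maps the slots of each $u$ to the copies of $u$. An assignment and a seating together give each tuple a \emph{pattern} in $R^k$, and so does a labelling $U\to R$. By repeating all tuples equally often, we can make $t$ larger than any constant.

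\begin{lemma}\label{lem:seat}
For each tuple, let some patterns be marked. Suppose that every labelling $U\to R$ gives a marked pattern to at least $b$ tuples. Then for every assignment $f$, a uniform seating gives a marked pattern to at least $b-t^{2/3}$ tuples, except with probability at most $\exp(-t^{1/3}/8)$.
\end{lemma}
\begin{proof}
The entries of a tuple are distinct, so its slots receive independent uniform copies. Its pattern is therefore distributed as under the random labelling that reads $f$ at one uniform copy of each $u$. Hence the expected number of marked patterns is at least $b$.

Exchanging two copies of one element changes this number by at most $2$. Revealing the seating slot by slot thus gives a martingale with $t$ differences, each of absolute value at most $2$. The claim follows from Azuma's inequality. \qed
\end{proof}

\begin{theorem}\label{thm:marginhard}
For every $\varepsilon>0$ there is $\ell$ such that MECSR with gap $\frac12+(c_*+\varepsilon)/\sqrt t$ is NP-hard under randomized reductions on dichotomous instances with $\ell$ rules and $d=t/3$.
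\end{theorem}
\begin{proof}
We reduce from Lemma~\ref{lem:lc} with $k=3$ and a small constant $\delta$. The rules are the labels, the layers are the copies defined above, and $d=|H|=t/3$. We draw $n=t^3$ voters independently. Each draws a uniform seating and, for each tuple $e$, an independent uniform map $g_e:[M]\to[3]$. In the layer seated at $(e,a)$, her satisfaction under rule $r$ is $1$ if $g_e(\pi_{e,a}(r))=a$, and $0$ otherwise.

\emph{Yes-case.} Give all copies of $u$ the label of $u$ in a labelling that makes all tuples monochromatic. If $e$ has colour $c$, then exactly one of its slots, namely $(e,g_e(c))$, has satisfaction $1$. So every possible voter collects exactly $d$.

\emph{No-case.} Fix an assignment and a seating. For a colour $c$ of a tuple $e$, let $A_{e,c}\subseteq[3]$ be the set of positions that have this colour. The voter collects
\[
S=\sum_{e,c}\mathbf 1[g_e(c)\in A_{e,c}].
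\]
This is a sum of independent Bernoulli variables with means $|A_{e,c}|/3$. Its mean is exactly $d$, however many colours coincide. Coincidences therefore affect only $\sigma^2$ and $\kappa$.

A rainbow tuple contributes $\frac23$ to $\sigma^2$ and $\frac29$ to $\kappa$, and any other tuple contributes $O(1)$ to each. By Lemma~\ref{lem:seat}, for large $t$ at least a fraction $1-2\delta$ of the tuples are rainbow, except with probability $\exp(-t^{1/3}/8)$ over the seating. For such a seating,
\[
\sigma^2=(1+O(\delta))\frac{2t}9\qquad\text{and}\qquad\frac{\kappa}{3\sigma^2}=\frac19+O(\delta).
\]
By Lemma~\ref{lem:edge}, a random voter accepts the fixed assignment with probability at most
\[
\frac12+\frac{c_*+O(\delta)}{\sqrt t}+O\Big(\frac1t\Big)+e^{-t^{1/3}/8}.
\]
By Hoeffding's inequality, the accepting fraction exceeds its mean by $t^{-2/3}$ or more with probability at most $\exp(-2t^{5/3})$. There are only $\ell^t$ assignments. So if $\delta$ is small and $t$ is large, then $\opt\le\frac12+(c_*+\varepsilon)/\sqrt t$ with probability at least $2/3$. \qed
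\end{proof}

Up to the constant, two rules suffice. If each vote is satisfied by exactly one of two rules, then voters and assignments are binary strings of length $t$. With $d=t/2$, a voter accepts the strings within Hamming distance $t/2$ of her own. This is a special case of \textsc{Close to Most Strings}. The next proof tests randomly signed sums of equations by pairs of opposite inequalities, an idea used for learning halfspaces by Guruswami and Raghavendra~\cite{GR}.

\begin{theorem}\label{thm:two}
There is a constant $C$ such that MECSR with gap $\frac12+C\min\{t^{-1/2},n^{-1/3}\}$ is NP-hard under randomized reductions. This holds on dichotomous instances with two rules and $d=t/2$ in which every vote is satisfied by exactly one rule.
\end{theorem}
\begin{proof}
We reduce from (F1). Add a new variable $z$, and two new variables $y_e,y_e'$ for each clause $e$. Replace $e$ by the $6$-tuple consisting of its three literals and $y_e,y_e',z$. Call the tuple \emph{balanced} if exactly three of its literals are true.

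A satisfying truth assignment extends, with $z$ false, to one that balances all tuples. Conversely, negating all variables preserves balance, so we may assume that $z$ is false. Then each falsified clause gives an unbalanced tuple. In the no-case, every truth assignment therefore leaves at least $\beta|H|$ tuples unbalanced.

The rules are the two truth values, and the layers are the copies of the variables, so $t=6|H|$. We draw $N=\lceil t^{3/2}\rceil$ pairs of voters independently, so $n=2N$. Each pair draws a uniform seating and independent uniform signs $\xi_e$. In each of the six layers seated at $e$, the first voter is satisfied by the rule that makes the corresponding literal true if $\xi_e=1$, and false if $\xi_e=-1$. The second voter is satisfied by the other rule in every layer. If $b_e$ literals are true in the pattern of $e$, then the two voters collect
\[
\frac t2+D\quad\text{and}\quad\frac t2-D,\qquad\text{where } D=\sum_e\xi_e(b_e-3).
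\]
Both accept if $D=0$, and otherwise exactly one does.

\emph{Yes-case.} Copy a truth assignment that balances all tuples to the layers. Then $D=0$ for every possible pair.

\emph{No-case.} Fix an assignment. By Lemma~\ref{lem:seat}, for large $t$ at least $\beta t/12$ tuples have $b_e\ne3$, except with probability $\exp(-t^{1/3}/8)$. By (F5), $\Pr[D=0]\le C_0/\sqrt t$ for a constant $C_0\ge1$. So the expected number of pairs with $D=0$ is at most $2C_0t$. By Chernoff's bound, this number reaches $12C_0t$ with probability at most $2^{-12t}$. A union bound over the $2^t$ assignments shows that, with probability at least $2/3$, no assignment is accepted by more than $n/2+12C_0t$ voters. Since $n=\Theta(t^{3/2})$, the fraction $12C_0t/n$ is both $O(t^{-1/2})$ and $O(n^{-1/3})$. \qed
\end{proof}

\subsection{Max-model and Min-model}

The other two models need no new argument. In the max-model, replace each satisfaction by $1$ if it is at least $d$, and by $0$ otherwise. This gives the dichotomous sum-model with threshold $1$, and every instance of the latter is also a max-model instance. By Theorems~\ref{thm:alg}, \ref{thm:hard} and~\ref{thm:poisson}, the optimal fraction is Feige's constant $1-1/e$, unless $\mathrm P=\mathrm{NP}$. In the min-model, a unanimous instance can be solved exactly one layer at a time, as observed in~\cite{WZX}.

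\section{Conclusion}

We have determined how far the NP-hardness of control by selecting rules can be strengthened on unanimous instances with an unrestricted number of rules. With dichotomous satisfactions, complexity never denies the chair a majority, but it can limit the margin to $(c_*+o(1))/\sqrt t$. With satisfactions up to $W$, it can limit the chair to a fraction $(1+o(1))\ln W/W$ of the voters. In both cases, independent rounding of a linear program does that well.

Three questions remain open. First, the optimal number of voters beyond $n/2$ in the dichotomous case lies between $\Omega(\sqrt n)$ and $O(n^{2/3})$, and we do not know the right exponent. Second, a majority can always be won for $W=1$ but, unless $\mathrm P=\mathrm{NP}$, not for $W=3$. This leaves the question whether $\gamma(2,d)>\frac12$ for all $d$. Third, our exact constants are approached as the number of rules grows, and we have not determined them for a fixed small number of rules.

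\end{document}
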